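# Individualized Selection among Arbitrary Group Learning Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are many ways to borrow strength across a population, and different individuals are best served by different ones. We ask when a single procedure can perform as well as the best assignment of $M$ candidate procedures to $K$ individuals, the assignment ranging over a class $\mathcal H$. The candidates may depend on all the data in any way, no validation sample is available, and the parameters are arbitrary. We assume a known likelihood whose distributions share a common component, and a bounded, nontrivial loss. For fixed $M$ and classes containing the constant assignments, the worst-case excess risk per individual vanishes if and only if two conditions hold: $\log|\mathcal H|=o(K)$, and an identification condition for a single individual. If only the first holds, we find the exact limit. A companion bound holds simultaneously on overlapping individualized groups. For normal means under squared loss and fixed $M$, the worst-case price over classes of a given size is $\sqrt{\log|\mathcal H|/K}$, up to the square root of a logarithm. Without a common component, even two procedures cannot always be combined, although the prior is identifiable. The upper bounds are existence results and do not supply an efficient algorithm.

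**Keywords:** Aggregation, Compound Decision, Empirical Bayes, Individualized Inference, Local Bandwidth Selection, Oracle Inequality

## 1 Introduction

Data on patients, stocks or voyages often cover many individuals with few observations each. Inference for one individual can then be improved by using the others, and the analyst must decide how. One may pool according to covariates, according to preliminary estimates, according to both, or not at all. In a heterogeneous population, no single choice is right for everyone.

Cai, Chen and Xie (2019) meet this problem in their individualized group learning (iGroup) method. They would like to tune the bandwidth and the form of the weights for each target individual, and propose leave-one-out cross validation on a neighborhood of the target. Its justification needs the leave-one-out estimate to be independent of the observation left out. This fails for their second weight function, which depends on the individuals' own estimates. The question behind their proposal therefore remains: when can individualized tuning be done at all, if the candidates are fitted to the data on which they must be judged?

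This article answers the question for known likelihoods with a common component, bounded nontrivial losses, and any fixed number of candidates. For consistency, the way the candidates use the data is irrelevant. Only two things matter: whether the marginal distribution of one individual's data determines a Bayes decision, and whether the class of assignments has subexponential size (Theorem 2).

This cannot be obtained by treating each assignment as one more candidate. In every such model, an unstructured list of $e^{C\sqrt K}$ procedures can be impossible to compete with (Theorem 5), whereas $e^{o(K)}$ assignments can be handled. The difference comes from an inequality for the information that an individual's own data carry about its own label (Theorem 1).

Earlier results mostly restrict the candidates. Compound decision theory (Robbins, 1951) competes with rules that use only an individual's own observation. For finite alphabets, Weissman et al. (2005) compete with sliding-window rules, and Moon and Weissman (2009) allow a sublinear number of switches among them. Under Gaussian noise, oracle inequalities are known for projections (Leung and Barron, 2006), affine estimators (Bellec, 2018; Peng, 2026) and Lipschitz estimators (Bellec and Zhang, 2021). Data thinning applies to general procedures, but it evaluates them on thinned data (Kawano, Parker and Li, 2026). Guarantees on overlapping groups are known in supervised learning, where losses are observed (Blum and Lykouris, 2020; Rothblum and Yona, 2021).

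The closest work is Ordentlich (2020). He asks whether one can denoise as well as the better of any two denoisers, shows that loss estimation alone fails, and gives a positive answer for the binary symmetric channel. His problem has two candidates and a single choice for the whole population. We treat general likelihoods and losses, and let the choice vary among individuals. We also show that the answer to his question is negative for an invertible channel on three symbols.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 General Framework

### 2.1 Problem setup

For individuals $k=1,\dots,K$ we observe independent $x_k\sim P_{\theta_k}$, where $\boldsymbol\theta=(\theta_1,\dots,\theta_K)\in\Theta^K$ is fixed and unknown. Each $x_k$ may be a short sample or time series. The family $\{P_\theta\}$ is known and dominated, on a standard Borel space. Exogenous variables $z_k$, if present, are held fixed. We write $\boldsymbol x$ for all the observations and $\boldsymbol x_{-k}$ for all except $x_k$.

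Actions lie in a compact metric space $\mathcal A$. The loss $L(t,\theta)\in[0,1]$ is continuous in $t$. Unbounded squared loss is treated separately in Section 3.4. A *procedure* $\delta$ chooses an action $\delta_k(\boldsymbol x)$ for each individual, possibly at random. Its risk for individual $k$ is
$$R_k(\boldsymbol\theta,\delta)=\mathbb E_{\boldsymbol\theta}L(\delta_k(\boldsymbol x),\theta_k).$$

**Assumption 1 (Overlap).** There are a probability measure $Q$ and a constant $\alpha>0$ such that $P_\theta\ge\alpha Q$ for every $\theta\in\Theta$.

**Assumption 2 (Nontrivial loss).** There are $a,b\in\Theta$ such that no action minimizes both $L(\cdot,a)$ and $L(\cdot,b)$.

Assumption 1 holds, for instance, if $\Theta$ is a compact metric space and the density $p(x;\theta)$ is positive and continuous in $\theta$. Assumption 2 is used only for lower bounds.

### 2.2 Individualized assignments

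Let $\delta^1,\dots,\delta^M$, $M\ge2$, be arbitrary procedures, such as iGroup estimators with different bandwidths and information sets. An *assignment* $h\in\{1,\dots,M\}^K$ gives individual $k$ the action $\delta_k^{h_k}(\boldsymbol x)$. A class $\mathcal H$ of at least two assignments is specified in advance and may depend on the $z_k$.

For example, choose at most $s$ individuals as prototypes, give each a label, and let every individual take the label of its most similar prototype. Whatever the similarity measure, this class has $\log|\mathcal H|\le s\log(KM)$.

The *price* of $\mathcal H$ is
$$\mathcal P(\mathcal H)=\sup_{\delta^1,\dots,\delta^M}\ \inf_\delta\ \sup_{\boldsymbol\theta}\ \frac1K\Big[\sum_kR_k(\boldsymbol\theta,\delta)-\min_{h\in\mathcal H}\sum_kR_k(\boldsymbol\theta,\delta^{h_k})\Big].$$
The benchmark knows $\boldsymbol\theta$ when it chooses $h$. The combined procedure $\delta$ knows only the model, the candidates and $\mathcal H$, and it may take any actions. Throughout,
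$$D=\log|\mathcal H|,\qquad \varepsilon_K=\sqrt{\frac{MD}{K}\log\frac{eMK}{D}}.$$

### 2.3 The risk premium of an exogenous variable

Consider one individual. Let $(U,\theta)$ have a finitely supported distribution with $U\in\{1,\dots,M\}$, and let $x\mid U,\theta\sim P_\theta$. Denote by $r(x)$ and $r(x,U)$ the Bayes risks for deciding about $\theta$ from the listed variables. Their difference is the risk premium for ignoring $U$, in the terminology of Cai, Chen and Xie (2019). With $I$ denoting mutual information, put
$$w_M(\epsilon)=\sup\{r(x)-r(x,U):\ I(U;x)\le\epsilon\}.$$
Let $\omega_M$ be the least concave majorant of $w_M$ on $(0,\infty)$, extended to zero by continuity. It is nondecreasing. Since $w_M(\epsilon)\le w_M(\epsilon_0)+\epsilon/\epsilon_0$ for every $\epsilon_0>0$, we have $\omega_M(0)=\lim_{\epsilon\downarrow0}w_M(\epsilon)$.

The function $\omega_M$ is a modulus of continuity in the spirit of Donoho and Liu (1991). It involves neither $K$ nor the candidates, and $\omega_M(0)=0$ is an identification condition.

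**Proposition 1.** *Suppose $\Theta$ is a compact metric space, $\theta\mapsto P_\theta$ is continuous in total variation, and $L$ is jointly continuous. Then $\omega_M(0)=0$ if and only if any two priors that give the same marginal distribution of $x$ have a common Bayes rule. In particular, $\omega_M(0)=0$ if the prior is identifiable.*

## 3 Theoretical Results

### 3.1 Risk decomposition and an information inequality

Let $\mu$ be a finitely supported distribution of $(\boldsymbol\theta,h)$ on $\Theta^K\times\mathcal H$, and draw $\boldsymbol x$ from the model given $\boldsymbol\theta$. Under $\mu$ the parameters and labels may be dependent in any way. Write $r_k(\cdot)$ for the Bayes risk for $\theta_k$ given the listed variables.

**Proposition 2.** *The infimum in the definition of $\mathcal P(\mathcal H)$ is attained, and*
$$\mathcal P(\mathcal H)=\sup_\mu\frac1K\sum_{k=1}^K\big[r_k(\boldsymbol x)-r_k(\boldsymbol x,h_k)\big].$$

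Thus the price is the largest average premium of an individual's own label. Given $\boldsymbol x_{-k}$, the $k$th term is a one-individual problem as in Section 2.3. It remains to control its information.

**Theorem 1.** *Under Assumption 1, every $\mu$ satisfies*
$$\frac1K\sum_{k=1}^KI(h_k;x_k\mid\boldsymbol x_{-k})\le\frac{9\varepsilon_K}{\alpha}.$$

The sum is a relative of the erasure information of Verdú and Weissman (2008). The chain rule does not bound it. Indeed, if the $x_k$ are noiseless fair bits and every label is their parity, each term equals $\log2$, although $D=\log2$.

The proof first writes the $k$th term as at most a correlation between the noise in $x_k$ and the posterior log loss of $h_k$, as in the formula of Russo (1981). It then expresses the log loss through the number of posterior draws needed to guess $h_k$, using inverse binomial sampling (DeGroot, 1959). The same few draws serve all individuals, so there are few patterns with which the noise can correlate. This step combines Maurey's sampling idea (Pisier, 1981) with a selection bias bound of the type in Russo and Zou (2016).

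### 3.2 Case 1: A class of assignments

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) For every $K$, $M$ and $\mathcal H$,*
$$\mathcal P(\mathcal H)\le\omega_M(9\varepsilon_K/\alpha).$$

*Now fix $M$, and for each $K$ let $\mathcal H_K$ contain the $M$ constant assignments.*

*(ii) We have $\mathcal P(\mathcal H_K)\ge\omega_M(0)$ for every $K$. If $\log|\mathcal H_K|=o(K)$, then $\mathcal P(\mathcal H_K)\to\omega_M(0)$.*

*(iii) If Assumption 2 also holds, then*
$$\mathcal P(\mathcal H_K)\to0\quad\Longleftrightarrow\quad\omega_M(0)=0\ \text{ and }\ \log|\mathcal H_K|=o(K).$$

The lower bounds in (ii) and (iii) use only candidates that act on each individual's own observation. Under the conditions of (iii), therefore, whenever one can compete with all such simple candidates, one can compete with arbitrary ones. No smoothness or stability is required of them.

### 3.3 Case 2: Overlapping individualized groups

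Local cross validation aims to minimize the average risk over a neighborhood of the target. These neighborhoods overlap, and each may have a different best candidate. One procedure can serve all of them.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\mathcal G$ be a nonempty family of subsets of $\{1,\dots,K\}$, each of size at least $n$. For any candidates there is a procedure $\delta$ such that, for every $\boldsymbol\theta$ and every $\Omega\in\mathcal G$,*
$$\frac1{|\Omega|}\sum_{k\in\Omega}R_k(\boldsymbol\theta,\delta)\le\min_{j\le M}\frac1{|\Omega|}\sum_{k\in\Omega}R_k(\boldsymbol\theta,\delta^j)+\omega_M\Big(\frac{3\log(M|\mathcal G|)}{\alpha\sqrt n}\Big).$$

For any dissimilarity $d$, there are at most $K^2$ nonempty neighborhoods of the form $\{l:d(z_l,z_k)\le\rho\}$. If $M$ is fixed and $\omega_M(0)=0$, the excess risk therefore vanishes uniformly over all neighborhoods with at least $n$ members, provided $n/\log^2K\to\infty$. The dissimilarity need not be a metric, and nothing is assumed about the relation between $z_k$ and $\theta_k$.

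### 3.4 Case 3: Normal means

For normal observations, a direct argument removes all bounds on the parameters and the loss. Divide the individuals into $s\le K$ blocks whose sizes differ by at most one. Let $\mathcal B_s$ be the class of assignments with labels in $\{1,2\}$ that are constant on each block, so that $D=s\log2$.

**Theorem 4.** *Let $x_k\sim N(\theta_k,1)$, $\Theta=\mathcal A=\mathbb R$ and $L(t,\theta)=(t-\theta)^2$.*

*(i) Every class satisfies $\mathcal P(\mathcal H)\le36\,\varepsilon_K$. For an absolute constant $c>0$, $\mathcal P(\mathcal B_s)\ge c\sqrt{s/K}$.*

*(ii) For any candidates and any nonempty family $\mathcal G$ of nonempty groups, there is a procedure $\delta$ such that, for every $\boldsymbol\theta\in\mathbb R^K$ and $\Omega\in\mathcal G$,*
$$\sum_{k\in\Omega}R_k(\boldsymbol\theta,\delta)\le\min_{j\le M}\sum_{k\in\Omega}R_k(\boldsymbol\theta,\delta^j)+10\sqrt{|\Omega|}\,\log(M|\mathcal G|).$$

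For fixed $M$, the two bounds in (i) differ by a factor of order $\sqrt{\log(eK/s)}$.

### 3.5 Further results on lower bounds

Let $\mathcal C_M$ denote the class of the $M$ constant assignments.

**Theorem 5.** *Under Assumptions 1 and 2 there are constants $c,C>0$, depending only on the model and the loss, such that:*

*(i) $\mathcal P(\mathcal B_s)\ge c\sqrt{s/K}$ for all $1\le s\le K$;*

*(ii) $\mathcal P(\mathcal C_M)\ge c$ whenever $\log M\ge C\sqrt K$.*

*Assumption 1 cannot be omitted from Theorem 2:*

*(iii) Let $\Theta=\mathcal A=\{0,1,2\}$ and $L(t,\theta)=(t-\theta)^2/4$. Let $x$ equal $\theta$ or $\theta+1\pmod3$, each with probability $1/2$. Then the prior is identifiable and $\omega_2(0)=0$, but $\inf_K\mathcal P(\mathcal C_2)>0$.*

By (i), no model satisfying both assumptions has a worst-case rate faster than $\sqrt{D/K}$. By (ii), the size of $\mathcal H$ alone does not explain Theorem 2. It matters that each individual chooses among few candidates.

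## 4 Examples

### 4.1 Short time series and value at risk

Let $x_k$ be a stationary Gaussian AR(1) series of fixed length at least two, with known innovation variance and coefficient $|\theta_k|\le\bar\theta<1$. Assumption 1 holds. The prior is identifiable by Gaussian deconvolution of the second observation given the first.

Similarly, let $x_k$ be a fixed number of $N(0,\theta_k^2)$ returns, with $\theta_k$ in a compact subset of $(0,\infty)$. Assumption 1 holds, and the prior is identifiable by uniqueness of Laplace transforms.

In both models, Theorems 2 and 3 apply with $\omega_M(0)=0$ for every jointly continuous loss on a compact action space. After rescaling, this includes the expected check loss used for value at risk.

### 4.2 Finite models

Let $\Theta$ and the sample space be finite, with positive and linearly independent probability vectors $P_\theta$. Let $G_U$ be the conditional prior given $U$, and $G$ its average. Linear independence and Pinsker's inequality give $\mathbb E\|G_U-G\|_1^2\le C\,I(U;x)$. Hence $\omega_M(\epsilon)\le C'\sqrt\epsilon$ for every loss.

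For squared loss on an interval containing $\Theta$, the posterior mean is Lipschitz in the prior, so $\omega_M(\epsilon)\le C'\epsilon$. If $|\Theta|\ge2$, Theorems 2(i) and 5(i) then match up to the same factor as in the normal case.

### 4.3 A binary outcome

Let $x_k\sim\text{Bernoulli}(\theta_k)$, with $\Theta=\mathcal A=[1/4,3/4]$ and squared loss. The point mass at $1/2$ and the uniform prior on $\{1/4,3/4\}$ have the same marginal distribution, and their posterior means differ by $1/8$. Thus $\omega_2(0)\ge1/256$. Even two candidates cannot always be matched, however large the population is.

## 5 Conclusion and Discussion

Under overlap, with a bounded nontrivial loss and a fixed number of candidates, individualized tuning faces exactly two obstacles. Bayes decisions may not be identified, or the class of assignments may be exponentially large. Arbitrary dependence of the candidates on the data adds no further obstacle.

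Several questions remain. First, our procedures come from a minimax argument and use the candidates as functions on the whole sample space. We do not know whether they can be computed efficiently. Second, the rates are nearly matched only in cases such as Sections 3.4 and 4.2 with squared loss. For a general modulus there is a gap between Theorems 2(i) and 5(i), and we do not claim that the dependence on $M$ is optimal. Finally, Theorem 5(iii) shows that some condition beyond identification is needed, but it does not determine the weakest one.

## Appendix

### Proof of Proposition 1

The distributions of $(U,\theta)$ on $\{1,\dots,M\}\times\Theta$ form a weakly compact set, in which the finitely supported ones are dense. The risk functions of all decision rules are equicontinuous in $\theta$, so $r(x)$ and $r(x,U)$ are weakly continuous. The functions $\theta\mapsto P_\theta(A)$ are also equicontinuous, so the law of $(U,x)$ varies continuously in total variation. Since $U$ has finite range, $I(U;x)$ is continuous too. Therefore $\omega_M(0)$ is the maximum of $r(x)-r(x,U)$ over all distributions with $U$ independent of $x$.

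Let $B(G)$ be the Bayes risk of a prior $G$. The premium equals $B(\sum_u\pi_uG_u)-\sum_u\pi_uB(G_u)$, where $\pi$ is the law of $U$. Hence $\omega_M(0)=0$ exactly when $B$ is affine on every set of priors sharing a marginal distribution. Finally, $B$ is affine on the segment between two priors exactly when they have a common Bayes rule. ∎

### Proof of Proposition 2

We use the following form of the minimax theorem.

**Lemma 1.** *Let $F_i(\delta)=\sum_kc_{ik}R_k(\boldsymbol\theta^i,\delta)-b_i$, where $c_{ik}\ge0$, $b_i\in\mathbb R$, and $i$ ranges over any set. In the setting of Section 2.1 or of Theorem 4,*
$$\min_\delta\sup_iF_i(\delta)=\sup_\mu\inf_\delta\sum_i\mu_iF_i(\delta),$$
*where $\mu$ ranges over finitely supported distributions.*

*Proof.* Call the right side $v$. The left side is at least $v$, so assume $v<\infty$. For a finite subfamily, the vectors $(F_i(\delta))$ form a convex set. By the separating hyperplane theorem, for each $\eta>0$ some $\delta$ has $F_i(\delta)\le v+\eta$ throughout the subfamily.

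In a dominated experiment with a compact metric action space, the randomized rules are compact in the weak topology. The risk of a nonnegative lower semicontinuous loss is lower semicontinuous in that topology (Le Cam, 1955). The finite intersection property now gives a $\delta$ with $F_i(\delta)\le v$ for all $i$.

For normal means, use bounded actions in the separation step and the action space $[-\infty,\infty]$ in the compactness step. Finite risk excludes infinite actions for every individual with some $c_{ik}>0$. The other individuals may be given any real action. ∎

Apply the lemma with $i=(\boldsymbol\theta,h)$, omitting any index at which the benchmark is infinite. For fixed candidates, the minimax excess risk equals
$$\sup_\mu\frac1K\sum_k\big[r_k(\boldsymbol x)-\mathbb EL(\delta_k^{h_k}(\boldsymbol x),\theta_k)\big].$$
The expectation is at least $r_k(\boldsymbol x,h_k)$. Equality holds for all $k$ when $\delta_k^j$ is a Bayes rule given $\boldsymbol x$ and $h_k=j$. Taking the supremum over candidates proves the proposition, also in the setting of Theorem 4. ∎

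### Proof of Theorem 1

Fix $\mu$. Put $\nu_k(j\mid\boldsymbol x)=P(h_k=j\mid\boldsymbol x)$ and $\ell_k=-\log\nu_k(h_k\mid\boldsymbol x)$.

**Lemma 2.** *In any model, let $\psi_k=\psi_k(\theta_k,x_k)\ge-1$ satisfy $\mathbb E[e^{\lambda\psi_k}\mid\theta_k]\le e^{\lambda^2}$ for $0\le\lambda\le1$. Then*
$$\frac1K\sum_k\mathbb E[\psi_k\ell_k]\le9\varepsilon_K.$$

*Proof.* Given $(\boldsymbol\theta,h,\boldsymbol x)$, draw $h^1,h^2,\dots$ independently from the posterior distribution of $h$ given $\boldsymbol x$. Define
$$\tau_k=\min\{m\ge1:h_k^m=h_k\},\qquad A_m=\{k:\tau_k>m\}.$$
Conditionally, $\tau_k$ is geometric with success probability $\nu_k(h_k\mid\boldsymbol x)$. Hence
$$\mathbb E\tau_k=\mathbb E\frac1{\nu_k(h_k\mid\boldsymbol x)}\le M,\qquad\sum_{m\ge1}\mathbb E|A_m|\le KM.\tag{1}$$
Since $-\log u=\sum_{m\ge1}(1-u)^m/m$,
$$\sum_k\mathbb E[\psi_k\ell_k]=\sum_{m\ge1}\frac1m\,\mathbb E\sum_{k\in A_m}\psi_k.\tag{2}$$

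Condition on $(\boldsymbol\theta,h)$. The $\psi_k$ are then independent. The set $A_m$ is determined by $h^1,\dots,h^m$, so it belongs to a fixed family of at most $e^{mD}$ sets. Summing over that family gives, for $0<\lambda\le1$,
$$\mathbb E\exp\Big(\lambda\sum_{k\in A_m}\psi_k-\lambda^2|A_m|\Big)\le e^{mD}.$$
By Jensen's inequality, $\mathbb E\sum_{k\in A_m}\psi_k\le mD/\lambda+\lambda\,\mathbb E|A_m|$. For $t>0$, the choice $\lambda=\min(1,mt)$ yields
$$\frac1m\,\mathbb E\sum_{k\in A_m}\psi_k\le D+\frac D{mt}+t\,\mathbb E|A_m|.\tag{3}$$

Set
$$y=\frac{MK}D,\qquad\Lambda=\log(ey),\qquad t=\sqrt{\Lambda/y},\qquad m_1=\lceil\sqrt{y\Lambda}\,\rceil.$$
Then $\varepsilon_K=Mt$. Because $D\le K\log M$, we have $1\le\Lambda\le y$. It follows that $m_1\le2\sqrt{y\Lambda}$ and $\log m_1\le\Lambda$. By (1) and (3), the terms of (2) with $m\le m_1$ sum to at most
$$Dm_1+\frac{D(1+\log m_1)}t+tKM\le5K\varepsilon_K.$$

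The remaining terms sum to $\sum_k\mathbb E[\psi_kY_k]$, where
$$0\le Y_k=\sum_{m_1<m<\tau_k}\frac1m\le\log_+\frac{\tau_k}{m_1}.$$
Both $\log u$ and $\log^2u$ are at most $u$ for $u\ge1$. So $\mathbb EY_k$ and $\mathbb EY_k^2$ are at most $M/m_1$. Also $P(\psi_k>u)\le e^{1-u}$, which gives $\mathbb E(\psi_k-\log m_1)_+^2\le2e/m_1$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\psi_kY_k]\le\frac{M\log m_1}{m_1}+\frac{\sqrt{2eM}}{m_1}\le\frac{4M\Lambda}{m_1}\le4\varepsilon_K.$$
Adding the two parts proves the lemma. ∎

Under Assumption 1, define
$$\psi_k=\alpha\Big(\frac{dQ}{dP_{\theta_k}}(x_k)-1\Big)\in[-\alpha,1-\alpha].\tag{4}$$
It is centered given $\theta_k$, so Hoeffding's lemma verifies the hypothesis of Lemma 2. Let $\boldsymbol x^{(k)}$ be $\boldsymbol x$ with $x_k$ replaced by an independent draw from $Q$. For integrable $g$, a change of measure gives
$$\mathbb Eg(h,\boldsymbol x^{(k)})-\mathbb Eg(h,\boldsymbol x)=\alpha^{-1}\mathbb E[\psi_k\,g(h,\boldsymbol x)].\tag{5}$$
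The forecast $\nu_k(\cdot\mid\boldsymbol x^{(k)})$ uses only $\boldsymbol x_{-k}$ and independent randomness. Its expected log loss is therefore at least the conditional entropy $H(h_k\mid\boldsymbol x_{-k})$. As $\mathbb E\ell_k=H(h_k\mid\boldsymbol x)$, identity (5) gives
$$I(h_k;x_k\mid\boldsymbol x_{-k})\le\alpha^{-1}\mathbb E[\psi_k\ell_k].$$
Lemma 2 completes the proof. ∎

### Proof of Theorem 2

(i) Fix $\mu$ and condition on $\boldsymbol x_{-k}$. The pair $(h_k,\theta_k)$ has a finitely supported law, and given this pair, $x_k\sim P_{\theta_k}$. Apply the definition of $\omega_M$ conditionally, and then Jensen's inequality:
$$r_k(\boldsymbol x)-r_k(\boldsymbol x,h_k)\le\omega_M\big(I(h_k;x_k\mid\boldsymbol x_{-k})\big).\tag{6}$$
Average over $k$, use concavity again, and apply Theorem 1 and Proposition 2.

(ii) Take a one-individual distribution with $I(U;x)\le\epsilon$. Set $h_k=U$ for all $k$, and draw the $\theta_k$ independently from the law of $\theta$ given $U$. Then $r_k(\boldsymbol x,h_k)=r(x,U)$. Conditional independence gives
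$$I\big((\theta_k,x_k);\boldsymbol x_{-k}\big)\le I(U;\boldsymbol x_{-k})\le K\epsilon.$$
By Pinsker's inequality, $r_k(\boldsymbol x)\ge r(x)-\sqrt{K\epsilon/2}$. Thus $\mathcal P(\mathcal H_K)\ge w_M(\epsilon)-\sqrt{K\epsilon/2}$. Letting $\epsilon\downarrow0$ proves the lower bound. The limit follows from (i), because $D=o(K)$ implies $\varepsilon_K\to0$.

(iii) By (ii), it remains to show that $\mathcal P(\mathcal H_K)\to0$ forces $D=o(K)$. Subtract $\min_tL(t,\theta)$ from the loss, which changes no excess risk. Assumption 2 and compactness give
$$\gamma=\min_t\{L(t,a)+L(t,b)\}>0.$$
By Assumption 1, the uniform prior on $\{a,b\}$ has Bayes risk at least $\alpha\gamma/2$.

Let $d\ge1$ be the Natarajan dimension of $\mathcal H_K$. This is the largest size of a set $S$ admitting labels $j_0(k)\ne j_1(k)$, $k\in S$, with the following property: for each $\xi\in\{0,1\}^S$, some $h^\xi\in\mathcal H_K$ has $h_k^\xi=j_{\xi_k}(k)$ on $S$.

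Draw $\xi$ uniformly and put $h=h^\xi$. Let $\theta_k=b$ if $k\in S$ and $\xi_k=1$, and let $\theta_k=a$ otherwise. For $k\in S$, the label $h_k$ reveals $\theta_k$, while $\boldsymbol x_{-k}$ is independent of $(\theta_k,x_k)$. Proposition 2 gives $\mathcal P(\mathcal H_K)\ge\alpha\gamma d/(2K)$, so $d=o(K)$.

The multiclass Sauer lemma (Haussler and Long, 1995) gives $|\mathcal H_K|\le(eKM^2/d)^d$. Hence $D=o(K)$. ∎

### Proof of Theorem 3

Put $N=M|\mathcal G|\ge2$. By Lemma 1, it suffices to bound the Bayes excess risk under a finitely supported distribution of $(\boldsymbol\theta,W)$, where $W=(\Omega,J)$ specifies a group and a candidate. Draw a target $T$ uniformly from $\Omega$, and write $c_k(W)=1\{k\in\Omega\}/|\Omega|$.

The combined procedure decides about $\theta_T$ from $(T,\boldsymbol x)$, and the benchmark uses only $(T,\boldsymbol x,J)$. Conditioning on $(T,\boldsymbol x_{-T})$ as in (6), the Bayes excess risk is at most
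$$\omega_M\big(I(J;x_T\mid T,\boldsymbol x_{-T})\big).$$

Let $\nu(\cdot\mid\boldsymbol x)$ and $\nu(\cdot\mid\boldsymbol x_{-k})$ be the posteriors of $W$, computed without conditioning on $T$. Mutual information is at most the average divergence from any reference law. On $\{T=k\}$, take as reference the law of $x_k$ given $\boldsymbol x_{-k}$. This gives
$$I(J;x_T\mid T,\boldsymbol x_{-T})\le I(W;x_T\mid T,\boldsymbol x_{-T})\le\sum_k\mathbb E\Big[c_k(W)\log\frac{\nu(W\mid\boldsymbol x)}{\nu(W\mid\boldsymbol x_{-k})}\Big].\tag{7}$$

With $\psi_k$ from (4), put $\Psi_w=\sum_kc_k(w)\psi_k$ and $\ell=-\log\nu(W\mid\boldsymbol x)$. Identity (5) holds with $W$ in place of $h$, so
$$\sum_k\mathbb E\Big[c_k(W)\log\frac{\nu(W\mid\boldsymbol x)}{\nu(W\mid\boldsymbol x^{(k)})}\Big]=\alpha^{-1}\mathbb E[\Psi_W\ell].$$
The conditional law of $W$ given $\boldsymbol x^{(k)}$ is $\nu(\cdot\mid\boldsymbol x_{-k})$. Using $\log u\le u-1$ and then (5),
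$$\begin{aligned}\sum_k\mathbb E\Big[c_k(W)\log\frac{\nu(W\mid\boldsymbol x^{(k)})}{\nu(W\mid\boldsymbol x_{-k})}\Big]&\le\sum_{k,w}c_k(w)\,\mathbb E\big[\nu(w\mid\boldsymbol x^{(k)})-\nu(w\mid\boldsymbol x)\big]\\&=\alpha^{-1}\mathbb E\sum_w\nu(w\mid\boldsymbol x)\Psi_w\le\alpha^{-1}\mathbb E\max_w\Psi_w.\end{aligned}$$

Given $(\boldsymbol\theta,W)$, each $\Psi_w$ averages at least $n$ independent centered variables with ranges of length one. Thus $\mathbb E\Psi_W^2\le1/(4n)$ and $\mathbb E\max_w\Psi_w\le\sqrt{\log N/(2n)}$. Also $P(\ell>u)\le Ne^{-u}$, so
$$(\mathbb E\ell^2)^{1/2}\le\log N+\sqrt2.\tag{8}$$
The right side of (7) is therefore at most
$$\frac1{\alpha\sqrt n}\Big(\frac{\log N+\sqrt2}2+\sqrt{\frac{\log N}2}\Big)\le\frac{3\log N}{\alpha\sqrt n}.\qquad∎$$

### Proof of Theorem 4

Let $(\boldsymbol\theta,W)$ be any finitely supported pair, and put $Z_k=x_k-\theta_k$. Let $\nu(\cdot\mid\boldsymbol x)$ be the posterior of $W$, and $\ell=-\log\nu(W\mid\boldsymbol x)$. Differentiating Bayes' formula in $x_k$ gives
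$$d_k:=\mathbb E[\theta_k\mid\boldsymbol x,W]-\mathbb E[\theta_k\mid\boldsymbol x]=-\partial_k\ell,\qquad d_k^2=\partial_k^2\ell+\frac{\partial_k^2\nu(W\mid\boldsymbol x)}{\nu(W\mid\boldsymbol x)}.$$
These derivatives are bounded, since the prior has finite support. Gaussian integration by parts, applied twice given $(\boldsymbol\theta,W)$, shows that for any function $c$,
$$\mathbb E[c(W)d_k^2]=\mathbb E\Big[(Z_k^2-1)\Big\{c(W)\ell+\sum_wc(w)\nu(w\mid\boldsymbol x)\Big\}\Big].\tag{9}$$
We also use the standard bound
$$\log\mathbb Ee^{u(Z_k^2-1)}\le2u^2,\qquad0\le u\le1/4.\tag{10}$$

(i) Take $W=h_k$ and $c\equiv1$ in (9). Then
$$r_k(\boldsymbol x)-r_k(\boldsymbol x,h_k)=\mathbb Ed_k^2=\mathbb E[(Z_k^2-1)\ell_k].$$
By (10), Lemma 2 applies to $\psi_k=(Z_k^2-1)/4$. Proposition 2 gives the upper bound. For the lower bound, restrict the priors in Proposition 2 to $\{0,1\}^K$ and use Theorem 5(i) with $\mathcal A=[0,1]$.

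(ii) Divide the desired inequality by $\sqrt{|\Omega|}$ and apply Lemma 1. Let $W=(\Omega,J)$, $c_k(W)=1\{k\in\Omega\}/\sqrt{|\Omega|}$ and $N=M|\mathcal G|$. Put $S_w=\sum_kc_k(w)(Z_k^2-1)$. By (9), the procedure $\mathbb E[\theta_k\mid\boldsymbol x]$ has Bayes excess risk at most
$$\sum_k\mathbb E[c_k(W)d_k^2]\le\mathbb E[S_W\ell]+\mathbb E\max_wS_w.$$
Here $\mathbb ES_W^2=2$. By (10), $\mathbb Ee^{S_w/4}\le e^{1/8}$, so $\mathbb E\max_wS_w\le4\log N+1/2$. With (8), the total is at most $(4+\sqrt2)\log N+5/2\le10\log N$. ∎

### Proof of Theorem 5

We use random codes near their decoding threshold. The information density and soft covering arguments are those of Han and Verdú (1993) and Polyanskiy, Poor and Verdú (2010).

Normalize the loss so that $\min_tL(t,\theta)=0$. For finite measures $g,g'$ with finite support in $\Theta$, put
$$\beta(g)=\min_t\int L(t,\theta)\,dg,\qquad\Delta(g,g')=\beta(g+g')-\beta(g)-\beta(g').$$
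Thus $\Delta(g,g')$ is the minimum over actions of the sum of the regrets under $g$ and under $g'$. It is nonnegative, and it does not decrease when $g'$ is multiplied by a constant greater than one. Let $e_\theta$ be the unit mass at $\theta$. For $v\ge1$ and a measure $g'$ of mass $\rho$, it follows that
$$\Delta(g,ve_\theta+g')\ge\Delta(g,e_\theta+g'/v)\ge\Delta(g,e_\theta)-\rho/v.\tag{11}$$

For a finitely supported prior $G$, let $f$ be the marginal density and $g_x$ the posterior. With $\theta\sim G$ and $x\sim P_\theta$, define
$$\iota=\log\frac{p(x;\theta)}{f(x)},\qquad V=\operatorname{Var}\iota,\qquad\kappa=\mathbb E\Delta(g_x,e_\theta).$$
The variance is finite, because $\iota$ is bounded above and $P(\iota<-u)\le e^{-u}$. For $n$ individuals write $\iota_n(\boldsymbol\theta,\boldsymbol x)=\sum_{k\le n}\iota(\theta_k,x_k)$.

**Lemma 3.** *If $\kappa>0$, then for every $n$ there is a finitely supported distribution of $(\theta_1,\dots,\theta_n,J)$, with $J\in\{1,2\}$, such that*
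$$\frac1n\sum_{k\le n}[r_k(\boldsymbol x)-r_k(\boldsymbol x,J)]\ge\frac{c_\kappa}{1+\sqrt{nV}},$$
*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* First let $\boldsymbol\theta\sim G^n$ and put $\bar\Delta=n^{-1}\sum_k\Delta(g_{x_k},e_{\theta_k})\in[0,1]$. Then $\mathbb E(\bar\Delta-\kappa/4)_+\ge3\kappa/4$. By Chebyshev's inequality, $\iota_n$ differs from its mean by more than $\sqrt{2nV/\kappa}$ with probability at most $\kappa/2$. Hence, for some real $u$,
$$q:=\mathbb E\big[(\bar\Delta-\kappa/4)_+;\ u\le\iota_n\le u+1\big]\ge\frac{\kappa/4}{1+2\sqrt{2nV/\kappa}}.\tag{12}$$

Put $A=8/\kappa$ and $N=e^u/A$. Let $\{\boldsymbol\theta^i\}$ be a Poisson process with intensity $NG^n$. Form an unnormalized prior whose part with $J=1$ is $G^n$, and whose part with $J=2$ is $N^{-1}\sum_ie_{\boldsymbol\theta^i}$. Its expected total mass is $2$.

Relative to $f^n(\boldsymbol x)=\prod_kf(x_k)$, the two parts induce the following measures for $\theta_k$:
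$$g_{x_k}\qquad\text{and}\qquad m_k=\sum_iv_ie_{\theta_k^i},\quad\text{where } v_i=e^{\iota_n(\boldsymbol\theta^i,\boldsymbol x)}/N.$$
The unnormalized average premium is therefore $\int\Xi\,f^n$, where $\Xi=n^{-1}\sum_k\Delta(g_{x_k},m_k)\ge0$.

Where $\sum_lv_l>0$, write $\Xi=\sum_iv_i\,\Xi/\sum_lv_l$. The Mecke formula for Poisson processes gives
$$\mathbb E\int\Xi\,f^n\ge\mathbb E'\frac{\Xi}{v+\rho}.$$
Under $\mathbb E'$, a point $\boldsymbol\theta\sim G^n$ generates $\boldsymbol x$ and is added to an independent copy of the process. This point has weight $v=e^{\iota_n}/N$, and $\rho$ is the total weight of the other points.

Since $\mathbb E'[\rho\mid\boldsymbol\theta,\boldsymbol x]=1$, the event $\rho\le2$ has conditional probability at least $1/2$. On this event, if also $u\le\iota_n\le u+1$, then $A\le v\le eA$, and (11) gives $\Xi\ge(\bar\Delta-\kappa/4)_+$. The expected premium is thus at least $q/\{2(eA+2)\}$.

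Some realization therefore has a ratio of premium to total mass of at least $q/\{4(eA+2)\}$. Normalize it and apply (12). ∎

*Part (i).* We first find a prior on $\{a,b\}$ with $\kappa>0$. Identify a distribution on $\{a,b\}$ with its mass $g$ at $b$. Assumption 2 gives $\beta(g)>0$ for $0<g<1$.

If $\Delta(g,e_a)=0$ for such a $g$, some action that is optimal for $g$ has zero loss at $a$. Then $\beta(g')\le\beta(g)g'/g<\beta(g)$ for all $g'<g$. Likewise, $\Delta(g,e_b)=0$ implies $\beta(g')<\beta(g)$ for all $g'>g$. So both can vanish only if $g$ is the unique maximizer of $\beta$, which leaves at most one exceptional value.

By Assumption 1, the set where $p(x;a)$ and $p(x;b)$ are both positive has positive probability. At each of its points, the priors with masses $1/2$ and $1/3$ at $b$ give different posteriors in $(0,1)$. One of these priors therefore avoids the exceptional value with positive probability, and has $\kappa>0$.

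Apply Lemma 3 independently in each block, and let $h$ on that block equal its label $J$. Each block has at most $2K/s$ members. Proposition 2 gives $\mathcal P(\mathcal B_s)\ge c\sqrt{s/K}$.

*Part (ii).* Let $G$ be uniform on $\{a,b\}$, with Bayes risk $B>0$, and put $I_0=\mathbb E\iota$. Let $u=C_0\sqrt K$, and suppose $M\ge e^{4u}$. Draw $M$ independent lists, each consisting of $N=\lceil e^{KI_0-2u}\rceil$ independent vectors from $G^K$. Choose $J$ uniformly, and then choose $\boldsymbol\theta$ uniformly from list $J$. Expectations below also average over the lists.

Given $J$, look for the unique vector in its list with $\iota_K>KI_0-u$. The true vector fails this test with probability at most $V/C_0^2$. By Markov's inequality, each other vector passes with probability at most $e^{-KI_0+u}$. Hence
$$\mathbb E\,r_k(\boldsymbol x,J)\le V/C_0^2+e^{-u}.$$

Without $J$, we have $r_k(\boldsymbol x)=\int\beta(m_k)f^K$, where now
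$$m_k=\frac1{MN}\sum_{i=1}^{MN}e^{\iota_K(\boldsymbol\theta^i,\boldsymbol x)}e_{\theta_k^i}.$$
For fixed $\boldsymbol x$, this measure has mean $g_{x_k}$. Split the summands according to whether $\iota_K\le KI_0+u$. Each of the two masses of the first part has variance at most $e^{KI_0+u}/(MN)\le e^{-u}$. The expected mass of the second part, integrated against $f^K$, is $P(\iota_K>KI_0+u)\le V/C_0^2$. Since $\beta$ is $1$-Lipschitz in the $\ell_1$ norm,
$$\mathbb E\,r_k(\boldsymbol x)\ge B-2e^{-u/2}-2V/C_0^2.$$
For $C_0$ large enough, some choice of lists has average premium at least $B/2$. Proposition 2 proves (ii) with $C=4C_0$.

*Part (iii).* The transition matrix has determinant $1/4$. So the prior is identifiable, and $\omega_2(0)=0$ by Proposition 1.

Let $G$ be uniform. Then $\iota=\log(3/2)$ almost surely, so $V=0$. When $x=0$, the posterior is uniform on $\{0,2\}$. Its unique optimal action is $1$, which is optimal for neither parameter value. Hence $\kappa>0$. Lemma 3 with $n=K$ and Proposition 2 give $\mathcal P(\mathcal C_2)\ge c_\kappa$ for every $K$. ∎
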